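# Rational High-Fidelity Exponents of the Optimal Decoherence Time for Partially Isolated Quantum Harmonic Oscillator Memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study open quantum harmonic oscillators whose stored variables are not directly driven by the external fields. For a fixed oscillator of this kind, the mean-square decoherence time is of order $\sqrt\epsilon$ at a small error level $\epsilon$, unless the stored variables are conserved. Vladimirov and Petersen maximized the coefficient of this law over the direct coupling between two oscillators. We determine which exponents arise when the decoherence time itself is maximized, with no bound on the coupling strength. For any semialgebraic set of admissible energy matrices, the supremum is either infinite for all $\epsilon>0$, or lies between constant multiples of $\epsilon^\alpha$ and $\epsilon^\alpha\ln(1/\epsilon)$ for small $\epsilon$, with a rational $\alpha\in(0,1/2]$. Every such $\alpha$ occurs in the two-oscillator problem: for an explicit interconnection with $q$ memory modes and $p$ damped modes, the optimum has exact order $\epsilon^{q/(2(p+q))}$. This order is attained by $\epsilon$-dependent couplings of norm polynomial in $1/\epsilon$.

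## I. INTRODUCTION

A quantum memory has to keep selected dynamic variables close to their initial values despite its internal motion and its environment. For open quantum harmonic oscillators (OQHOs), both effects are described by a linear quantum stochastic differential equation (QSDE) [6], [7]. Vladimirov and Petersen [12] measure the storage performance by a decoherence time $\tau(\epsilon)$. This is the first time at which the relative mean-square deviation of the stored variables exceeds a level $\epsilon$.

If the fields drive the stored variables directly, then $\tau(\epsilon)$ is of order $\epsilon$. In [13], the same authors showed that partial isolation improves this order to $\sqrt\epsilon$. They also maximized the coefficient of $\sqrt\epsilon$ over the direct energy coupling matrix of two OQHOs, which leads to a linear equation. With Shi, they extended this approximate optimization to networks [14], and related local maximizers of the exact decoherence time at a given level to finite-horizon criteria [15]. These works do not determine the order of the global supremum of $\tau(\epsilon)$ as $\epsilon\to0$.

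The present paper asks how far the exponent $1/2$ can be lowered by the tuning allowed in [13]. The component oscillators, the field coupling, the stored variables and the initial state are fixed. Only the constant direct coupling matrix varies. It is unconstrained, as in [13], and may depend on $\epsilon$. We prove that, when the supremum is not identically infinite, *the possible exponents are exactly the rational numbers in $(0,1/2]$*.

Theorem 1 shows that the exponent exists and is rational, up to one logarithmic factor. It holds for every semialgebraic set of energy matrices, and hence also for the partially isolated networks of [14]. Theorem 2 realizes each exponent by two OQHOs, with bounds that match up to constants. Five modes in total already give $\epsilon^{1/4}$. As the number of modes grows, the ratio of the exact optimum to the approximate optimum of [13] can exceed $\epsilon^{-\gamma}$, for any given $\gamma<1/2$ and all small $\epsilon$.

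Several ingredients have known precursors. Suppression of motion by strong constant coupling is the continuous form of the quantum Zeno effect [4], [5]. Our coupling differs in having blocks of different orders, whose shape also depends on $\epsilon$. Its optimality follows from a determinant which no coupling can alter, combined with the maximum modulus principle as in classical sensitivity bounds [16]. The rationality proof uses the argument of LeVeque and Trefethen for the Kreiss matrix theorem [8], [10], and a functional close to the Kreiss system norm [1].

Section II describes the oscillators, and Section III states the exact optimization problem. Section IV gives estimates for quasipolynomials which are uniform in their exponents. Section V proves rationality. Section VI constructs interconnections with a prescribed exponent.

## II. PARTIALLY ISOLATED OPEN OSCILLATORS

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ for the Euclidean, operator and Frobenius norms. The relation $a\asymp b$ means that $a/b$ lies between two positive constants. Put
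$$
\mathbf J:=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad J_k:=I_k\otimes\mathbf J .
$$
An OQHO has a vector $X$ of $n$ system variables. They form $n/2$ position-momentum pairs, or modes, so that $[X,X^{\rm T}]=iJ_{n/2}$. The Hamiltonian is $\frac12X^{\rm T}RX$, with a real symmetric energy matrix $R$. The operators of coupling to an $m$-dimensional quantum Wiener process $W$ are $MX$, with $M\in\mathbb R^{m\times n}$. The resulting QSDE is
$$
{\rm d}X=AX{\rm d}t+B{\rm d}W,\qquad A=J_{n/2}(R+M^{\rm T}J_{m/2}M),\qquad B=J_{n/2}M^{\rm T}. \tag{1}
$$

The fields are in the vacuum state and independent of the initial system state. The latter is assumed to have finite second moments, and $P:={\rm Re}\,\mathbf E(X(0)X(0)^{\rm T})$. Note that $P\succ0$. Indeed, $P+\frac i2J_{n/2}\succeq0$, so a real null vector of $P$ would also be a null vector of $J_{n/2}$.

The stored variables are $\varphi:=FX$, where $F\in\mathbb R^{s\times n}$ has full row rank. Throughout, we impose the partial isolation condition of [13]:
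$$
FB=0. \tag{2}
$$

The interconnection of two OQHOs in [13, Section VI], with $n_1$ and $n_2$ system variables, has the form (1) with
$$
R=R_*+\begin{bmatrix}0&R_{12}\\R_{12}^{\rm T}&0\end{bmatrix},\qquad R_{12}\in\mathbb R^{n_1\times n_2}. \tag{3}
$$
The matrices $R_*$ and $M$ are determined by the individual Hamiltonians and the field couplings. The direct energy coupling matrix $R_{12}$ is free.

More generally, we fix $M,F,P$ and let $R$ range over a nonempty *semialgebraic* set $\mathcal R$ of symmetric matrices. This means a finite union of sets, each defined by finitely many polynomial equations and inequalities. The affine space (3) is an example.

## III. OPTIMAL MEMORY DECOHERENCE TIME

The mean-square deviation of $\varphi(t)$ from $\varphi(0)$ is [12], [13]
$$
\Delta_R(t)=\|F({\rm e}^{tA}-I)\sqrt P\|_{\rm F}^2+\int_0^t\|F{\rm e}^{\sigma A}B\|_{\rm F}^2\,{\rm d}\sigma, \tag{4}
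$$
and the decoherence time is
$$
\tau_R(\epsilon):=\inf\{t\ge0:\ \Delta_R(t)>\epsilon\|F\sqrt P\|_{\rm F}^2\},\qquad \inf\emptyset:=+\infty. \tag{5}
$$
If $FA=0$, then $\Delta_R\equiv0$. Otherwise $FA\sqrt P\ne0$, and [13, Theorem 1] gives
$$
\tau_R(\epsilon)\sim\widehat\tau_R(\epsilon):=\frac{\|F\sqrt P\|_{\rm F}}{\|FA\sqrt P\|_{\rm F}}\sqrt\epsilon,\qquad\text{as }\epsilon\to0+. \tag{6}
$$
Thus a fixed oscillator cannot exhibit any exponent other than $1/2$. The quantity maximized over (3) in [13, Theorem 2] is $\widehat\tau_R$. Our subject is
$$
\tau_*(\epsilon):=\sup_{R\in\mathcal R}\tau_R(\epsilon). \tag{7}
$$
We study it through the functions
$$
f_R(t):=F({\rm e}^{tA}-I),\qquad \delta_R(T):=\max_{0\le t\le T}\|f_R(t)\|,\qquad \delta_*(T):=\inf_{R\in\mathcal R}\delta_R(T). \tag{8}
$$

**Lemma 1.** Under (2), there are constants $c_-,c_+>0$, independent of $R$, such that for all $T,\epsilon>0$,
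$$
c_+(1+T)\delta_R(T)^2\le\epsilon\quad\Longrightarrow\quad\tau_R(\epsilon)\ge T\quad\Longrightarrow\quad c_-\delta_R(T)^2\le\epsilon. \tag{9}
$$

*Proof.* By (2), $F{\rm e}^{\sigma A}B=f_R(\sigma)B$. Hence (4) gives
$$
\lambda_{\min}(P)\,\delta_R(T)^2\le\max_{[0,T]}\Delta_R\le({\rm Tr}P+T\|B\|_{\rm F}^2)\,\delta_R(T)^2 .
$$
By continuity, $\tau_R(\epsilon)\ge T$ if and only if this maximum is at most $\epsilon\|F\sqrt P\|_{\rm F}^2$. ∎

In particular, if $\delta_*(T)\asymp T^\beta$ for small $T$, with $\beta>0$, then $\tau_*(\epsilon)\asymp\epsilon^{1/(2\beta)}$ for small $\epsilon$.

## IV. FINITE-HORIZON ESTIMATES FOR QUASIPOLYNOMIALS

The matrices $A$ in (7) can be arbitrarily large and unstable. We therefore need estimates whose constants depend only on the dimension.

Let $d:=n+1$. Denote by $\mathcal E$ the set of functions $f:\mathbb R\to\mathbb R^{s\times n}$ which satisfy $\pi({\rm d}/{\rm d}t)f=0$ for some real monic polynomial $\pi$ of degree at most $d$. The roots of the minimal such polynomial are the *exponents* of $f$. They are the poles of the Laplace transform $\widehat f$, which we regard as a rational function on the whole complex plane. By the Cayley–Hamilton theorem, $f_R\in\mathcal E$, and
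$$
z\widehat f_R(z)=FA(zI-A)^{-1}. \tag{10}
$$
The first estimate is an elementary relative of the Turán–Nazarov inequalities [9].

**Lemma 2.** Suppose $f\in\mathcal E$ and $\|f\|\le\delta$ on $[0,T]$. Let $z$ be at distance at least $1/T$ from every exponent of $f$, and let ${\rm Re}\,z\ge-b/T$ with $b\ge0$. Then
$$
\|\widehat f(z)\|\le(16d)^d{\rm e}^b\,T\delta. \tag{11}
$$

*Proof.* The function $g(t):={\rm e}^{-zt}f(t)$ has at most $d$ exponents $\lambda_j$, counted with multiplicity, and $|\lambda_j|\ge1/T$. It therefore has an antiderivative $G$ with the same exponents and multiplicities. Then
$$
\widehat f(z)=\widehat g(0)=-G(0),\qquad \|G(t)-G(0)\|\le{\rm e}^bT\delta\quad\text{on }[0,T].
$$
Put $h_j:=1/(d|\lambda_j|)\le T/d$, and let $\mathsf T_h$ be the shift of the argument by $h$. The operator $\prod_j(\mathsf T_{h_j}-{\rm e}^{h_j\lambda_j})$ annihilates $G$. Applying it to $G-G(0)$ and evaluating at $0$ gives
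$$
\|G(0)\|\prod_j|1-{\rm e}^{h_j\lambda_j}|\le{\rm e}^bT\delta\prod_j(1+|{\rm e}^{h_j\lambda_j}|).
$$
Since $|h_j\lambda_j|=1/d\le1$, each factor in the left product is at least $1/(4d)$. Each factor in the right product is at most $4$. ∎

The next lemma uses the integration by parts of [8].

**Lemma 3.** Suppose no exponent of $f\in\mathcal E$ has real part $x$. Write $f=f^-+f^+$, where the exponents of $f^-$ have real parts below $x$ and those of $f^+$ have real parts above $x$. Let $\mu:=\sup_{{\rm Re}z=x}\|\widehat f(z)\|$. Then
$$
\|f^-(t)\|\le\frac{2d\mu\,{\rm e}^{xt}}{t}\quad(t>0),\qquad \|f^+(t)\|\le\frac{2d\mu\,{\rm e}^{xt}}{|t|}\quad(t<0). \tag{12}
$$

*Proof.* For real unit vectors $a,b$, put $r(y):=a^{\rm T}\widehat f(x+iy)b$. The real and imaginary parts of $r$ are rational functions of degree at most $2d$. Each is either constant or takes every value at most $2d$ times, so the total variation of $r$ is at most $8d\mu$.

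By the residue theorem, $\frac1{2\pi}\int_{\mathbb R}{\rm e}^{(x+iy)t}r(y){\rm d}y$ equals $a^{\rm T}f^-(t)b$ for $t>0$ and $-a^{\rm T}f^+(t)b$ for $t<0$. Since $r$ vanishes at infinity, integration by parts bounds this quantity by $8d\mu{\rm e}^{xt}/(2\pi|t|)$. ∎

For $f\in\mathcal E$ and $x>0$, define the Kreiss-type functional
$$
\kappa(f,x):=\sup_{{\rm Re}z\ge x}({\rm Re}\,z)\|\widehat f(z)\|, \tag{13}
$$
which is $+\infty$ if the half-plane contains a pole. Lemma 3 on the line ${\rm Re}\,z=\max(x,1/t)$ gives
$$
\|f(t)\|\le6d\,\kappa(f,x)\,{\rm e}^{xt},\qquad t\ge0. \tag{14}
$$
Conversely, suppose all exponents of $f$ have real parts at most $x/2$. Then Lemma 2 with $T=2/{\rm Re}\,z$ gives
$$
\kappa(f,x)\le2(16d)^d\max_{[0,2/x]}\|f\|. \tag{15}
$$

## V. RATIONALITY OF THE HIGH-FIDELITY EXPONENT

We use two standard facts [2], [3].

- A set defined from semialgebraic sets by finitely many logical operations and quantifiers over real variables is semialgebraic (Tarski–Seidenberg).
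- A real semialgebraic function on a half-line $(x_0,+\infty)$ either vanishes for large $x$, or is asymptotic to $ax^\gamma$ with $a\ne0$ and $\gamma\in\mathbb Q$ (Puiseux expansion).

These facts do not apply directly to $\delta_*$, whose definition involves ${\rm e}^{tA}$. Nor is it enough to minimize $\kappa(f_R,x)$: a good finite-horizon design may contain very unstable terms with very small amplitudes. The following Łojasiewicz-type lemma will remove such terms. A set is called *upward closed* if it is preserved by increasing any coordinate.

**Lemma 4.** Let $S\subset(0,\infty)^k\times(0,\infty)$ be semialgebraic and upward closed. Then there is $\nu>0$ with the following property. If $Y\ge2$, $w\in[1/Y,Y]^k$ and $(w,c)\in S$ for some $c<Y^{-\nu}$, then $(2w,c')\in S$ for every $c'>0$.

*Proof.* The function $\chi(w):=\min(1,\inf\{c:(w,c)\in S\})$ is semialgebraic and nonincreasing in each coordinate. Put
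$$
\gamma(Y):=\inf\big(\{1\}\cup\{\chi(w):\ w\in[1/Y,Y]^k,\ \chi(2w)>0\}\big).
$$
For each $w$ in this formula, choose $w'$ between $w$ and $2w$ whose coordinates are integer powers of $2$. Then $\chi(w)\ge\chi(w')\ge\chi(2w)>0$. For a given $Y$ there are only finitely many such $w'$, so $\gamma(Y)>0$.

Since $\gamma$ is positive, nonincreasing and semialgebraic, there is $\nu>0$ with $\gamma(Y)\ge Y^{-\nu}$ for all $Y\ge2$. The inequality $\chi(w)<Y^{-\nu}$ therefore forces $\chi(2w)=0$. ∎

**Theorem 1.** Suppose (2) holds and $\mathcal R$ is nonempty and semialgebraic. Then either $\tau_*(\epsilon)=+\infty$ for every $\epsilon>0$, or there are a rational $\alpha\in(0,1/2]$ and constants $c,C>0$ such that
$$
c\,\epsilon^\alpha\le\tau_*(\epsilon)\le C\,\epsilon^\alpha\ln\frac1\epsilon \tag{16}
$$
for all sufficiently small $\epsilon>0$.

*Proof.* *Step 1: a semialgebraic comparison function.* Let $S_n$ be the set of positive tuples $(x_0,c_0,\dots,x_n,c_n)$ for which there exist $R\in\mathcal R$ and $f_0,\dots,f_n\in\mathcal E$ with
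$$
f_R=f_0+\dots+f_n,\qquad\kappa(f_j,x_j)\le c_j\quad(0\le j\le n). \tag{17}
$$
Write each $\widehat f_j$ as a matrix polynomial of degree less than $d$, divided by a monic polynomial of degree $d$. By (10) and (13), the conditions (17) are semialgebraic in $R$, the tuple and the coefficients of these polynomials. Hence $S_n$ is semialgebraic. For $j=n,\dots,1$, define
$$
S_{j-1}:=\{w:\ \exists x>0\ \ \forall c>0\ \ (w,x,c)\in S_j\}. \tag{18}
$$
All these sets are semialgebraic and upward closed. If (17) holds with only the terms $f_0,\dots,f_k$, then $(x_0,c_0,\dots,x_k,c_k)\in S_k$, because the other terms can be taken to be zero.

Consider the nonincreasing function
$$
\kappa_*(x):=\inf\{c:\ (x,c)\in S_0\}.
$$
For any fixed $R\in\mathcal R$ and $x>2\|A\|$, the identity (10) gives $\kappa_*(x)\le\kappa(f_R,x)\le2\|FA\|/x$. Hence either $\kappa_*$ vanishes for large $x$, or $\kappa_*(x)\sim ax^{-\beta}$ with $a>0$ and a rational $\beta\ge1$.

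Let $(x_0,c_0)\in S_0$ and $T,\theta>0$. Choose $x_1,c_1,\dots,x_n,c_n$ successively according to (18), taking $c_j:=\theta{\rm e}^{-x_jT}$. By (14), the matrix $R$ supplied by (17) satisfies $\delta_R(T)\le6d(c_0{\rm e}^{x_0T}+n\theta)$. Therefore
$$
\delta_*(T)\le6d\,\kappa_*(x)\,{\rm e}^{xT},\qquad x,T>0. \tag{19}
$$

In the other direction, we claim that there is a constant $C_1$ such that, for $0<T\le1/{\rm e}$, $0<\delta\le1$ and $R\in\mathcal R$,
$$
\delta_R(T)\le\delta\quad\Longrightarrow\quad\kappa_*(C_1\ell/T)\le C_1\delta,\qquad\text{where }\ell:=\ln\frac1{\delta T}\ge1. \tag{20}
$$
Steps 2 and 3 prove this claim.

*Step 2: splitting by growth rates.* Let $\Lambda\ge8$ be a constant to be chosen later. List in increasing order the number $\mu_0:=\ell/T$ and those real parts of exponents of $f_R$ which exceed it. Cut the list wherever the ratio of consecutive terms exceeds $\Lambda$.

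This gives groups numbered $0,\dots,k$, with $k\le n$ and least elements $\mu_0,\dots,\mu_k$. The elements of group $j$ are at most $\Lambda^n\mu_j$. Decompose $f_R=f_0+\dots+f_k$ accordingly, with all exponents of real part at most $\mu_0$ assigned to $f_0$.

For $j\ge1$, we have $\mu_jT\ge8$, and the line ${\rm Re}\,z=\mu_j/2$ is at distance at least $\mu_j/4$ from all exponents. Apply Lemma 2 to $f_R(T/2+\cdot)$ on the interval $[0,4/\mu_j]\subset[0,T/2]$. The Laplace transform of this shifted function is then bounded on the line by $4(16d)^d\delta/\mu_j$. The second inequality in (12), at the time $t-T/2\le-T/4$, yields
$$
\|f_j(t)+\dots+f_k(t)\|\le4d(16d)^d\,\delta\,{\rm e}^{-\mu_jT/8},\qquad0\le t\le T/4. \tag{21}
$$
Taking differences in (21) and using (15), we obtain $\kappa(f_j,x_j)\le c_j$ for
$$
x_j:=2\Lambda^n\mu_j,\qquad c_0:=C_0\delta,\qquad c_j:=C_0\delta\,{\rm e}^{-\mu_jT/8}\quad(j\ge1). \tag{22}
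$$
Here $C_0\ge1$ depends only on $n$, and (15) applies because $2/x_j\le T/4$. Thus $(x_0,c_0,\dots,x_k,c_k)\in S_k$.

*Step 3: removing the unstable groups.* We show by downward induction on $j$ that
$$
2^{k-j}(x_0,c_0,\dots,x_j,c_j)\in S_j .
$$
Suppose this holds for some $j\ge1$, and put $y:=\mu_jT$. Then
$$
y\ge\Lambda,\qquad \ell\le\mu_{j-1}T\le y/\Lambda,\qquad \max(1/T,1/\delta)\le{\rm e}^\ell .
$$
By (22), all coordinates of the tuple except the last lie in $[1/Y,Y]$, where
$$
Y:=2^{n+1}C_0\,y^{n+1}{\rm e}^{2y/\Lambda}.
$$
The last coordinate is at most $2^nC_0{\rm e}^{-y/8}$.

Let $\nu$ be valid in Lemma 4 for all of $S_1,\dots,S_n$. It does not depend on $\Lambda$. Now fix $\Lambda\ge\max(8,32\nu)$ so large that
$$
2^nC_0\,(2^{n+1}C_0y^{n+1})^\nu<{\rm e}^{y/16}\qquad\text{for all }y\ge\Lambda .
$$
Then the last coordinate is less than $Y^{-\nu}$. Lemma 4 and (18) give the assertion for $j-1$. At the end of the induction, $2^k(x_0,c_0)\in S_0$, which proves (20).

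*Step 4: conclusion.* If $\kappa_*(x)=0$ for some $x$, then $\delta_*\equiv0$ by (19), and $\tau_*\equiv+\infty$ by Lemma 1.

Otherwise $\kappa_*(x)\sim ax^{-\beta}$. In (20), take $\delta:=\theta(T/\ln(1/T))^\beta$ with a constant $\theta>0$, so that $\ell\sim(\beta+1)\ln(1/T)$. If $\theta$ is small enough, the conclusion of (20) fails for all small $T$. Hence no $R\in\mathcal R$ has $\delta_R(T)\le\delta$. Together with (19) at $x=1/T$, this gives
$$
\theta\Big(\frac T{\ln(1/T)}\Big)^\beta\le\delta_*(T)\le C_2T^\beta \tag{23}
$$
for small $T$. Lemma 1 turns (23) into (16), with $\alpha=1/(2\beta)$. ∎

The logarithm cannot be removed from Theorem 1. Take $n=6$, $M=0$, $F=[I_2\ \ 0]$ and the semialgebraic family of Hamiltonians
$$
X_2\Big(X_3+\frac{X_5}\lambda\Big)+\frac\lambda2\big(X_3^2+X_4^2+X_5X_6+X_6X_5\big),\qquad\lambda\ge1 .
$$
The nonzero entries of $f_R(t)$ are
$$
\frac{\sin\lambda t-\lambda t}{\lambda^2},\qquad\frac{\sin\lambda t}\lambda,\qquad\frac{1-\cos\lambda t}\lambda,\qquad\frac{{\rm e}^{\lambda t}-1}{\lambda^2}.
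$$
Hence $\delta_R(T)\asymp\min(T,1/\lambda)+({\rm e}^{\lambda T}-1)/\lambda^2$, uniformly in $\lambda\ge1$ and $T\le1$. For small $T$, this is $O(T/\ln(1/T))$ at $\lambda T=\ln(1/T)$. The first term is at least $T/(3\ln(1/T))$ when $\lambda T\le3\ln(1/T)$, and otherwise the second term exceeds $1$. Thus $\tau_*(\epsilon)\asymp\sqrt\epsilon\,\ln(1/\epsilon)$. We do not know whether a logarithm can occur for the particular families (3).

An exponent below $1/2$ requires large transients, as in the peaking phenomenon of high-gain control [11]. Indeed, the identity $f_R(t+\sigma)=f_R(t)+f_R(\sigma){\rm e}^{tA}$ gives
$$
\delta_R(1)\le\frac2T\,\delta_R(T)\max_{0\le t\le1}\|{\rm e}^{tA}\|,\qquad 0<T\le1 .
$$
In the second case of Theorem 1, $\delta_*(1)>0$ by (23). Taking $T=\tau_R(\epsilon)$ and using (9), we obtain
$$
\tau_R(\epsilon)\le C\sqrt\epsilon\,\max_{0\le t\le1}\|{\rm e}^{tA}\| \tag{24}
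$$
for small $\epsilon$, uniformly over $R\in\mathcal R$. In particular, $\alpha=1/2$ if all the semigroups are contractive, as they are for passive oscillators.

## VI. OQHO INTERCONNECTIONS WITH A PRESCRIBED EXPONENT

Fix integers $q\ge1$ and $p\ge0$. The first OQHO consists of

- $q$ memory modes, whose positions and momenta form the stored vector $\varphi=FX$;
- $2q$ intermediate modes, with a vector $u$ of positions and a vector $v$ of momenta;
- $p$ damped modes, whose variables form a vector $y$.

Its Hamiltonian is $\varphi^{\rm T}u$. Its field coupling operators are $\sqrt\Gamma y$, where
$$
\Gamma:={\rm diag}(1,2,\dots,p)\otimes I_2,
$$
and the pairs $(v_j,0)$, $j=1,\dots,2q$, on further field channels. These pairs contribute nothing to $A$. They make $u$ diffuse, so that the fields reach the memory indirectly.

The second OQHO has $q$ modes, whose variables form a vector $w$. Its Hamiltonian and field coupling are zero, and there is no field-mediated coupling. Thus $\varphi,u,v,w$ all have dimension $2q$, and there are $4q+p$ modes in total. Condition (2) holds because the field coupling operators do not involve $\varphi$.

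An arbitrary matrix $R_{12}$ in (3) consists of four blocks $K_0,\dots,K_3$, with the interaction Hamiltonian
$$
(\varphi^{\rm T}K_0+u^{\rm T}K_1+v^{\rm T}K_2+y^{\rm T}K_3)\,w. \tag{25}
$$
From now on, the same letters denote the blocks of a numerical vector $x$. The equation $\dot x=Ax$ reads
$$
\begin{aligned}
\dot\varphi&=J_q(u+K_0w),\qquad \dot u=K_2w,\qquad \dot v=-\varphi-K_1w,\\
\dot y&=-\Gamma y+J_pK_3w,\qquad \dot w=J_q(K_0^{\rm T}\varphi+K_1^{\rm T}u+K_2^{\rm T}v+K_3^{\rm T}y),
\end{aligned} \tag{26}
$$
and $f_R(t)x(0)=\varphi(t)-\varphi(0)$. In the next two lemmas, all constants depend only on $p$ and $q$.

**Lemma 5.** There is $c>0$ such that $\delta_R(T)\ge cT^{1+p/q}$ for every $R_{12}$ and all $0<T\le1/(p+1)$.

*Proof.* Since $\delta_R(T)$ is continuous in $R_{12}$, we may assume that the square matrices $K_1,K_2$ are nonsingular.

Among the $n+1$ numbers $2j/T$, $j=1,\dots,d$, there is one, say $\rho$, at distance at least $1/T$ from the moduli of all eigenvalues of $A$. It satisfies $2(p+1)\le\rho\le2d/T$. Lemma 2 with $b=2d$, together with (10), gives a constant $C$ such that
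$$
|FAx|\le\mu\,|(zI-A)x|\qquad\text{for }|z|=\rho,\ x\in\mathbb C^n,\qquad\text{where }\mu:=C\delta_R(T). \tag{27}
$$
If $\mu\rho>1/6$, then $\delta_R(T)$ exceeds a constant multiple of $T$, and we are done. Assume therefore that $\mu\rho\le1/6$.

Introduce the rational matrix
$$
V(z):=K_0+K_1^{-{\rm T}}\Big(-zJ_q+\frac1zK_2^{\rm T}K_1-K_3^{\rm T}(zI+\Gamma)^{-1}J_pK_3\Big). \tag{28}
$$
Complete any $w\in\mathbb C^{2q}$ to a vector $x$ by
$$
\varphi=0,\qquad u=(V(z)-K_0)w,\qquad v=-K_1w/z,\qquad y=(zI+\Gamma)^{-1}J_pK_3w .
$$
By (26), $FAx=J_qV(z)w$. The only nonzero blocks of $(zI-A)x$ are $-J_qV(z)w$ and $zu-K_2w$. Hence (27) implies
$$
|V(z)w|\le\mu\big((1+\rho)|V(z)w|+\rho|K_0w|+|K_2w|\big),\qquad|z|=\rho .
$$
Since $\rho>p$, the mean value of $V$ on this circle is $K_0$. Thus $|K_0w|\le\max_{|z|=\rho}|V(z)w|$. Taking the maximum over the circle and using $\mu(1+2\rho)\le1/2$, we get $|V(z)w|\le2\mu|K_2w|$. Equivalently,
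$$
\|V(z)K_2^{-1}\|\le2\mu,\qquad|z|=\rho .
$$

Now consider
$$
h(z):=\det(zI+\Gamma)\,\det\big(zV(z)K_2^{-1}\big). \tag{29}
$$
This is a polynomial, because $zV(z)$ is the Schur complement of $zI+\Gamma$ in a polynomial matrix. Its value at the origin does not depend on the coupling:
$$
h(0)=\det\Gamma\,\det(K_1^{-{\rm T}}K_2^{\rm T}K_1K_2^{-1})=\det\Gamma\ge1 ,
$$
where an empty determinant equals $1$. The maximum modulus principle gives $1\le(2\rho)^{2p}(2\mu\rho)^{2q}$. Therefore
$$
\mu\ge(2\rho)^{-1-p/q}\ge\big(T/(4d)\big)^{1+p/q}.\qquad∎
$$

We now construct a coupling which attains this order. Let $p\ge1$, and put
$$
\eta:=T^{p/q},\qquad\omega:=T^{-p-1},
$$
with $T$ so small that $(q+1)\eta\le1/2$. Let $\mathsf S$ be the matrix of order $q$ with ones immediately below the diagonal and zeros elsewhere. Let $\Pi:=[I_2\ \ 0]\in\mathbb R^{2\times2q}$, and define
$$
\begin{gathered}
N:=\eta\,\mathsf S\otimes I_2,\qquad Z:={\rm diag}(1,\eta^2,\dots,\eta^{2q-2})\otimes\mathbf J,\qquad E:=\Pi^{\rm T}\mathbf J\Pi,\\
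D:=-Z(I-N^{\rm T}),\qquad \Xi:=(I-N)D,\\
L:=(I-N^{\rm T})^{-1}\big({\rm diag}(1,\eta^{-1},\dots,\eta^{1-q})\otimes{\rm diag}(1,-1)\big).
\end{gathered} \tag{30}
$$
The matrices $Z$ and $\Xi$ are antisymmetric and nonsingular, and $Z-NZN^{\rm T}=E$. Direct multiplication gives
$$
D^{\rm T}-E=ND,\qquad D-D^{\rm T}+E=\Xi,\qquad LJ_qL^{\rm T}=-\Xi^{-1}. \tag{31}
$$
Using $\Pi(I-N^{\rm T})^{-1}=[1,\eta,\dots,\eta^{q-1}]\otimes I_2$, we also have
$$
\Pi D^{-1}=[1,\eta^{-1},\dots,\eta^{1-q}]\otimes\mathbf J,\qquad \Pi\Xi^{-1}\Pi^{\rm T}=q\mathbf J,\qquad \Xi^{-1}D^{\rm T}=-(I-N^{\rm T})^{-1}. \tag{32}
$$

Let $Q\in\mathbb R^{2p\times2}$ be the stack of the blocks ${\rm diag}\big((-1)^{j+1}\binom pj,\,1\big)$, $j=1,\dots,p$. By the binomial formula,
$$
Q^{\rm T}{\rm e}^{-t\Gamma}J_pQ=\psi(t)\mathbf J,\qquad\psi(t):=1-(1-{\rm e}^{-t})^p,\qquad\int_0^T|\dot\psi|\,{\rm d}t\le T^p. \tag{33}
$$
The coupling is
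$$
K_0=0,\qquad K_1=\omega^2L,\qquad K_2=DL,\qquad K_3=\omega Q\Pi L. \tag{34}
$$
The matrix $Q$ makes the $p$ damped modes imitate one undamped mode with an error $T^p$. The shift $N$ divides this error into $q$ equal factors $\eta$.

**Lemma 6.** For $p\ge1$ and $(q+1)T^{p/q}\le1/2$, the coupling (34) satisfies
$$
\delta_R(T)\le CT^{1+p/q},\qquad\|R_{12}\|\le CT^{-3p-2}.
$$

*Proof.* The matrices $D$, $\Xi$ and $(I-N)^{-1}$ are bounded uniformly in $T$. Also $\|L\|\le2\eta^{1-q}\le2T^{-p}$. This gives the bound on $\|R_{12}\|$.

Take a real solution of (26) with $|x(0)|\le1$, and put
$$
g:=Lw,\qquad\tilde v:=v/\omega^2,\qquad\tilde y:=y/\omega,\qquad\chi:=u+D^{\rm T}\tilde v+\Pi^{\rm T}Q^{\rm T}\tilde y .
$$
By (31) and (34), the equations become
$$
\dot\varphi=J_qu,\quad\ \dot u=Dg,\quad\ \dot{\tilde v}=-g-\frac{\varphi}{\omega^2},\quad\ \dot{\tilde y}=-\Gamma\tilde y+J_pQ\Pi g,\quad\ \dot g=-\omega^2\Xi^{-1}\chi. \tag{35}
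$$
Since $Q^{\rm T}J_pQ=\mathbf J$, the second identity in (31) gives
$$
\dot\chi=\Xi g-r,\qquad r:=\omega^{-2}D^{\rm T}\varphi+\Pi^{\rm T}Q^{\rm T}\Gamma\tilde y. \tag{36}
$$
By (32), $|r|+|\Pi\Xi^{-1}r|\le C(|\varphi|+|\tilde y|)$.

We first show that $\chi$ has a small integral. Introduce
$$
\theta:=\Pi\Xi^{-1}\chi,\quad \chi_1:=\frac{\Xi g}\omega,\quad\theta_1:=\frac{\Pi g}\omega,\quad\bar u:=u-(I-N)^{-1}\chi,\quad\bar y:=\tilde y-J_pQ\theta .
$$
From (35) and (36),
$$
\begin{gathered}
\dot\chi=\omega\chi_1-r,\qquad\dot\chi_1=-\omega\chi,\qquad\dot\theta=\omega\theta_1-\Pi\Xi^{-1}r,\qquad\dot\theta_1=-\omega\theta,\\
\dot{\bar u}=(I-N)^{-1}r,\qquad\dot{\bar y}=-\Gamma\tilde y+J_pQ\Pi\Xi^{-1}r .
\end{gathered}
$$
Let $\zeta:=(\varphi,\bar u,\bar y,\chi,\chi_1,\theta,\theta_1)$, so that $|u|+|\tilde y|\le C|\zeta|$. The terms proportional to $\omega$ cancel in the derivative of $|\zeta|^2$. That derivative is therefore at most $C|\zeta|^2$.

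By (30) and (32), $|\zeta(0)|\le C\eta^{1-q}$. Gronwall's inequality gives $|\zeta|\le C\eta^{1-q}$ on $[0,T]$. Since $\chi=-\dot\chi_1/\omega$ and $1/\omega\le\eta^{1-q}/\omega=\eta T$, we obtain
$$
\Big|\int_0^t\chi\,{\rm d}\sigma\Big|+\frac{|\varphi(t)|}{\omega^2}+|\tilde v(0)|+|\tilde y(0)|\le C\eta T,\qquad0\le t\le T. \tag{37}
$$

It remains to estimate $U(t):=\int_0^tu\,{\rm d}\sigma$, because $\varphi(t)-\varphi(0)=J_qU(t)$. Put $\xi(t):=\int_0^t(t-\sigma)g(\sigma){\rm d}\sigma$, and let $*$ denote convolution on $[0,t]$. Integrating (35) and using (33) and (37) gives
$$
\begin{gathered}
U=tu(0)+D\xi,\qquad\int_0^t\tilde v\,{\rm d}\sigma=-\xi+O(\eta T),\\
\Pi^{\rm T}Q^{\rm T}\int_0^t\tilde y\,{\rm d}\sigma=E(\psi*\dot\xi)+O(\eta T)=E(\xi+\dot\psi*\xi)+O(\eta T).
\end{gathered}
$$
Substitute these into the integral of $\chi$. By (37) and the first identity in (31),
$$
U=N(D\xi)-\dot\psi*\big(ED^{-1}(D\xi)\big)+O(\eta T).
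$$
Here $\|N\|\le\eta$, and $\|ED^{-1}\|\le q\eta^{1-q}$ by (32). Also $\int_0^T|\dot\psi|\,{\rm d}t\le\eta^q$ by (33). Since $|D\xi|\le|U|+T$, it follows that
$$
\max_{[0,T]}|U|\le(q+1)\eta\Big(\max_{[0,T]}|U|+T\Big)+C\eta T .
$$
As $(q+1)\eta\le1/2$, we conclude that $\max_{[0,T]}|U|\le C\eta T=CT^{1+p/q}$. ∎

**Theorem 2.** Let $q\ge1$ and $p\ge0$, and let $R_{12}$ range over all real matrices of its size. For every initial state with finite second moments, the above interconnection satisfies
$$
\sup_{R_{12}}\tau_R(\epsilon)\asymp\epsilon^\alpha,\quad\text{with }\alpha=\frac q{2(p+q)},\qquad\text{whereas}\qquad\sup_{R_{12}}\widehat\tau_R(\epsilon)\asymp\sqrt\epsilon, \tag{38}
$$
as $\epsilon\to0+$. The constants depend on $p,q,P$. The order $\epsilon^\alpha$ is attained by couplings of norm $O(\epsilon^{-(3p+2)\alpha})$.

Consequently, the set of exponents in (16) which occur for partially isolated interconnections of two OQHOs is exactly $\mathbb Q\cap(0,1/2]$.

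*Proof.* For $p\ge1$, Lemmas 5 and 6 give $\delta_*(T)\asymp T^{1+p/q}$. For $p=0$, the same relation follows from Lemma 5 and the choice $R_{12}=0$, for which $\delta_R(T)=T$. Lemma 1 yields the first relation in (38). Taking $T$ to be a small constant multiple of $\epsilon^\alpha$ in Lemma 6 gives the norm bound.

By (26), the matrix $FA$ contains the block $J_q$ for every $R_{12}$. Since $P\succ0$, the denominator in (6) is bounded away from zero. This gives the second relation in (38).

Every rational number in $(0,1/2]$ has the form $q/(2(p+q))$. Theorem 1 excludes all other exponents. ∎

This example also shows what the approximate criterion misses. Suppose $P$ is block diagonal with respect to the two OQHOs, as it is in the vacuum state. The maximizers of $\widehat\tau_R$, which are the solutions of the linear equation in [13, Theorem 2], are then exactly the couplings with $K_0=0$. Both $R_{12}=0$ and (34) are among them, and they have the same approximate decoherence time. Yet for $p\ge1$, with (34) tuned to the level $\epsilon$, their actual decoherence times differ by a factor of order $\epsilon^{-p/(2(p+q))}$.
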